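# The Number of Kronecker Terms in Autoregressive Spatiotemporal Covariances

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Kronecker coVariance Neural Networks (KVNNs) describe the covariance of $N$ time series over $T$ steps by $R$ Kronecker products. Their low-rank implementation rests on the expectation that $R$ can stay small as $T$ grows. We determine how far this holds, in the worst case over stable first-order vector autoregressions with nonsingular innovations and for errors $\varepsilon\le1/4$. The relevant parameter is a bound $\beta$ on the skew-symmetric lag-one covariance, in units of the innovation covariance. Relative accuracy $\varepsilon$ takes $\Theta(\min\{N,m\log(1+T/m)\})$ terms, where $m=(1+\beta)\log(1/\varepsilon)$. For fixed $\beta,\varepsilon$ and $N\ge\log T$, spectral-norm accuracy takes only $(\log\log T)^{\Theta(1)}$ terms. The singular value decomposition (SVD) used in KVNNs misses this saving. For $1+\beta\le T^{1/4}$, its spectral-norm count is given by the first formula with $\varepsilon$ replaced by $\varepsilon/(NT)$. For fixed $\beta,\varepsilon$ and $N=T$, this is $\Theta(\log^2T)$.

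**INDEX TERMS** Covariance Neural Networks, Separation Rank, Lower Bounds

## I. INTRODUCTION

The covariance of a multivariate time series over a long window is a large matrix, and processing it efficiently calls for a compact representation. The KVNN of Cavallo, Georgoutsos and Isufi [1] uses a sum of $R$ Kronecker products and learns one polynomial filter per term, so its parameter count grows with $R$. The stationary implementation, KVNN-S, has $2T-1$ terms with fixed temporal factors and comes with a stability theorem. The low-rank implementation, KVNN-LR, keeps the leading terms of an SVD. It is proposed as a way to handle arbitrarily long windows with few terms, and three terms suffice in the experiments of [1] with $T\le24$.

This raises two questions: how many terms does a long window need, and does the SVD find them? We study both for autoregressive data. The answers depend on the skew-symmetric part of the lagged covariance, which [1] isolates to describe lead–lag behavior. No assumption on the mixing time is needed.

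**Related works.** The Kronecker SVD is optimal in Frobenius norm [2], but not in spectral norm [3]. The closest result to ours is [4, Theorem 5]. If the lagged covariances decay like $u^\tau$, it reaches a Frobenius tolerance $\varepsilon$ with $\log(NT/\varepsilon)/\log(1/u)$ terms. This exceeds the trivial count $2T-1$ when correlations last as long as the window. Other works estimate a covariance of given separation rank [5] or bound the exact rank of structured matrices [6].

Logarithmic rank bounds for families of decaying exponentials are well known from rational approximation [7], spectral filtering [8], and quadrature for sectorial operators [9]. For reversible dynamics, they readily give $O(\log T\log(T/\varepsilon))$ terms in spectral norm. Our geometric frequency bands belong to this tradition, and our assumption is a form of the sector condition for Markov processes [10]. Theorem 2 uses the known arguments that place the approximate rank of the $n\times n$ triangular all-ones matrix between $\log^2n$ and $\log^3n$ [11], [12], [13]. We are not aware of earlier matching bounds for window covariances or for their Kronecker SVD.

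**Contributions.** The following results are worst-case statements over the autoregressions of Assumption 1, with $\varepsilon\le1/4$.

**(C1)** We find the number of terms needed for relative accuracy, up to absolute constants, jointly in $N,T,\beta,\varepsilon$. The dynamics need not be normal.

**(C2)** For fixed $\beta,\varepsilon$ and $N\ge\log T$, we show that the number needed in spectral norm is unbounded, but at most a power of $\log\log T$.

**(C3)** For $1+\beta\le T^{1/4}$, we find the order of the number of SVD terms needed in spectral norm. The lower bound holds even if all spatial factors and weights are re-optimized.

## II. SPATIOTEMPORAL COVARIANCES

We write $\|\cdot\|$ for the Euclidean and spectral norms. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Throughout, $T\ge2$ and $0<\varepsilon\le1/4$.

### A. AUTOREGRESSIVE DATA

Let $x_t\in\mathbb R^N$ be zero-mean and wide-sense stationary, with lagged covariances $C_\tau=\mathbb E[x_{t+\tau}x_t^\top]$. The window covariance is $\tilde C_0=[C_{s-t}]_{s,t=0}^{T-1}$, and the lead–lag matrix at lag one is $C_1^a=\frac12(C_1-C_1^\top)$.

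**Assumption 1.** The process satisfies $x_t=\Phi x_{t-1}+w_t$, where $\Phi$ has spectral radius below one and $w_t$ is white noise with covariance $Q\succ0$. Moreover,
$$\|Q^{-1/2}C_1^aQ^{-1/2}\|\le\beta .$$

Every such autoregression has a finite $\beta$. The case $\beta=0$ is the reversible one, in which every $C_\tau$ is symmetric. Even then, the eigenvalues of $\Phi$ can be arbitrarily close to $\pm1$.

### B. KRONECKER APPROXIMATIONS

Let $\tilde C=\sum_{r=1}^RA_r\otimes B_r$, with $A_r\in\mathbb R^{T\times T}$ and $B_r\in\mathbb R^{N\times N}$. It has *relative accuracy* $\varepsilon$ if
$$\|\tilde C_0^{-1/2}(\tilde C-\tilde C_0)\tilde C_0^{-1/2}\|\le\varepsilon. \tag{1}$$
For symmetric $\tilde C$, this reads $(1-\varepsilon)\tilde C_0\preceq\tilde C\preceq(1+\varepsilon)\tilde C_0$. It preserves the variance of every linear statistic of the window, and every eigenvalue of spatiotemporal PCA, within a factor $1\pm\varepsilon$. The weaker *spectral-norm accuracy*
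$$\|\tilde C-\tilde C_0\|\le\varepsilon\|\tilde C_0\| \tag{2}$$
preserves the action of the covariance as a graph shift operator.

Let $R_{\rm rel}$ and $R_{\rm abs}$ be the least numbers of terms with which (1) and (2), respectively, can be met. Let $R_{\rm svd}$ be the least number with which (2) can be met using the temporal factors of KVNN-LR at the population level. These are the leading left singular vectors of the rearrangement $\mathcal P(\tilde C_0)$, where $\mathcal P(A\otimes B)=\operatorname{vec}(A)\operatorname{vec}(B)^\top$. The spatial factors remain free, and ties may be broken in any way. All three counts are maximized over the $N$-dimensional processes of Assumption 1.

Our bounds use the function
$$\Psi(m)=m\log(1+T/m),$$
which is increasing and concave, tends to zero at zero, and is at most $T$.

## III. THEORETICAL ANALYSIS

We bound the three counts and then draw a consequence for stability. The Appendix contains the proofs.

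### A. RELATIVE ACCURACY

**Theorem 1.** *Let $m=(1+\beta)\log(1/\varepsilon)$. Then*
$$R_{\rm rel}\asymp\min\{N,\Psi(m)\}.$$
*The bound $O(\Psi(m))$ is attained with temporal factors that depend only on $T,\beta,\varepsilon$. In each term, the two factors are both symmetric or both skew-symmetric.*

Up to $T\asymp m$, and for $N\ge T$, no representation saves more than a constant factor over KVNN-S. Beyond that length, the count grows like $m\log(T/m)$ until it reaches order $N$. Since the matrix inequalities behind (1) survive congruence, the bound $O(\Psi(m))$ also covers linear observations of a hidden autoregression of any dimension that satisfies Assumption 1.

Dropping lags from the stationary representation cannot match this count. Take the scalar process with $\Phi=\rho=1-1/T$. A representation without lag $\tau\ge1$ gives the same variance to $x_0+x_\tau$ and $x_0-x_\tau$, so (1) forces $\rho^\tau\le\varepsilon$. However, $\rho^\tau>1/e$ for every $\tau<T$.

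### B. SPECTRAL-NORM ACCURACY

**Theorem 2.** *There are constants $c_{\beta,\varepsilon}$ and $q_{\beta,\varepsilon}$, with $q_{0,\varepsilon}=3$, such that for $T\ge16$ and $N\ge\log T$,*
$$(\log\log T)^2\lesssim R_{\rm abs}\le c_{\beta,\varepsilon}(\log\log T)^{q_{\beta,\varepsilon}}.$$
*The upper bound holds for every $N$.*

No fixed number of terms serves all windows, even for independent scalar autoregressions. Still, the count is far below the number $\log T$ of time scales in the window, because the construction lets many scales share each temporal factor.

A Kronecker covariance filter of order $K$ has the form $\sum_{r=1}^R\sum_{k=0}^Kh_{kr}A_r^k\otimes B_r^k$, which is a sum of at most $RK+1$ products. If such a filter is to reproduce $\tilde C_0$, the lower bounds of Theorems 1 and 2 therefore apply to $RK+1$.

### C. THE LOW-RANK IMPLEMENTATION

**Theorem 3.** *If $1+\beta\le T^{1/4}$, then*
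$$R_{\rm svd}\asymp\min\Big\{N,\ \Psi\big((1+\beta)\log(NT/\varepsilon)\big)\Big\}.$$
*The upper bound holds for every $\beta$ and is attained by the plain truncated SVD.*

For reversible data with $N=T$ and $\varepsilon=1/4$, the SVD needs $\Theta(\log^2T)$ terms, whereas $O((\log\log T)^3)$ suffice. In our example, the SVD spends its terms on small differences between fast modes, which carry most of the Frobenius norm. It overlooks a slow mode whose eigenvalue is nearly the largest in $\tilde C_0$.

Standardizing the channels does not prevent this. A spatial rotation can equalize their variances without changing $\beta$, the spectral errors, or the temporal singular vectors.

### D. STABILITY ANALYSIS

The temporal factors of Theorem 1 are fixed, so the perturbation argument of [1] applies to them. Let $\tilde C_s$ be the sample covariance of $M\ge N$ independent windows. Assume that the sub-Gaussian norm of each linear statistic of a window is at most $\kappa$ times its standard deviation.

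**Corollary 1.** *Fix $\beta,\varepsilon$, and let $T$ be large enough in terms of them. There are $R\lesssim(1+\beta)\log T\log\log T$ fixed matrices $A_r$ and fixed linear maps $\mathcal B_r$ such that, under Assumption 1, the factors $B_r=\mathcal B_r(\tilde C_0)$ satisfy (2).*

*Let $u_0$ and $u$ be the outputs of a filter on an input $\tilde x$, computed with $B_r$ and with $\hat B_r=\mathcal B_r(\tilde C_s)$. If each polynomial response $h_r$ is $P$-Lipschitz on an interval containing the spectra of $A_r\otimes B_r$ and $A_r\otimes\hat B_r$, then*
$$\|u_0-u\|=\mathcal O_P\Big(\kappa^2\|\tilde C_0\|\,\frac{PRN}{\sqrt M}\Big)\|\tilde x\|.$$

For this implementation, $R$ takes the place of the factor $T^{3/2}$ in [1, Theorem 1], and $M\ge N$ takes the place of $M>NT$.

## IV. CONCLUSION

For autoregressions with fixed lead–lag bound and fixed accuracy, and with $N=T$, the worst-case number of Kronecker terms is $\Theta(\log T)$ for relative accuracy and $(\log\log T)^{\Theta(1)}$ for spectral-norm accuracy. The SVD needs $\Theta(\log^2T)$ terms even for the latter. We have not determined the exact exponent in Theorem 2. The lower bounds concern the representation of the covariance, and they do not exclude good short-horizon forecasts from fewer terms.

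## APPENDIX

We start with three lemmas. With $e(\theta)=(e^{it\theta})_{t=0}^{T-1}$, the window covariance is
$$\tilde C_0=\frac1{2\pi}\int_{-\pi}^{\pi}e(\theta)e(\theta)^{\mathsf H}\otimes f(\theta)\,d\theta, \tag{3}$$
where $f(\theta)=(I-\Phi e^{-i\theta})^{-1}Q(I-\Phi e^{-i\theta})^{-\mathsf H}$ is the spectral density.

**Lemma 1.** *Under Assumption 1, set $b=1+2\beta$ and $\omega=\tan(\theta/2)$. There are real matrices $U$ and $G\succ0$, and a Hermitian $J$ with $\|J\|\le2\beta$, such that*
$$f(\theta)=(1+\omega^2)g(\omega),\qquad g=VV^{\mathsf H},\qquad V(\omega)=U(J+\omega G+iI)^{-1}.$$
*For each $\omega$, there is a matrix $E$ with $\|E\|\le b$ such that, for all real $t$,*
$$V(\omega)=V(t\omega)\big(I+(t-1)E\big). \tag{4}$$
*In particular,*
$$g(\omega)\preceq9b^2\max\{1,t^2\}\,g(t\omega). \tag{5}$$

*Proof.* Set
$$U=C_0(I+\Phi)^\top Q^{-1/2},\qquad G=Q^{-1/2}(I+\Phi)U,\qquad J=2iQ^{-1/2}C_1^aQ^{-1/2},$$
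and $X=J+\omega G$. From $C_1=\Phi C_0$ and $Q=C_0-\Phi C_0\Phi^\top$, we get $(I-\Phi)C_0(I+\Phi)^\top=Q-2C_1^a$. Since $e^{-i\theta}=(1-i\omega)/(1+i\omega)$,
$$(1+i\omega)(I-\Phi e^{-i\theta})U=Q^{1/2}(I+iX).$$
Hence $f=(1+\omega^2)U(I+X^2)^{-1}U^\top$, as claimed.

The matrix $E=(X-J)(X+iI)^{-1}$ has norm at most $b$, because $X$ is Hermitian. The identity $J+t\omega G+iI=(I+(t-1)E)(X+iI)$ gives (4). Finally, $1+|t-1|b\le3b\max\{1,|t|\}$ gives (5). ∎

For $|z|<1$, let $\gamma_z=\sqrt{1-|z|^2}$ and $k_z(\tau)=\gamma_zz^\tau$ for $\tau\ge0$. The sequences $k_z$ have unit norm. Over a finite set $Z$, their Gram matrix is $\Gamma_Z=[\gamma_z\gamma_w/(1-z\bar w)]_{z,w\in Z}$.

**Lemma 2.** *There are absolute constants $T_0,c_1>0$ with the following property. For $T\ge T_0$, $\beta\ge0$ and $\ell_0\ge1/6$, there exist $\ell\in[1/6,\ell_0]$ and a finite set $Z$ in the open unit disk such that $|Z|\gtrsim\Psi((1+\beta)\ell_0)$ and:*

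*(a) $|\operatorname{Im}z|\le\beta\gamma_z^2$ for $z\in Z$;*

*(b) $T(1-|z|)\ge300\ell$ and $T(1-|z|)\gtrsim T^{7/8}/(1+\beta)$ for $z\in Z$;*

*(c) $e^{-\ell}I\preceq\Gamma_Z\preceq e^\ell I$ and $c_1e^{-2\ell}I\preceq\Gamma_{Z\cup\bar Z}\preceq2e^\ell I$.*

*Proof.* Start with $\ell=\ell_0$, and write $m=(1+\beta)\ell$ in this proof. If $m>T/T_0$, decrease $\beta$ and then $\ell$ until $m=T/T_0$. It suffices to treat the decreased values, because then $\Psi(m)\gtrsim T$. We can thus assume $T/m\ge T_0$.

Let $\phi=0$ if $\beta<1/2$, and $\phi=\arctan2\beta$ otherwise. Set $\delta=\pi/2-\phi\asymp1/(1+\beta)$, $\Omega=\ell/(2\delta)$ and $h=2\pi/\Omega$. The set $Z$ consists of the points
$$z=\frac{1-\lambda}{1+\lambda},\qquad\lambda=e^{-jh-i\phi},\qquad j\in\mathbb Z,\quad0\le jh\le\tfrac18\log(T/m).$$
Its size is $\gtrsim m\log(T/m)\gtrsim\Psi(m)$. We have $\gamma_z^2=4\operatorname{Re}\lambda/|1+\lambda|^2$ and $|\operatorname{Im}z|/\gamma_z^2=\frac12\tan\phi$, which proves (a). Also $1-|z|\ge\frac12|\lambda|\sin\delta$, so
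$$T(1-|z|)\gtrsim\frac{T}{1+\beta}\Big(\frac mT\Big)^{1/8}=\ell\Big(\frac Tm\Big)^{7/8}.$$
This proves (b) when $T_0$ is large enough.

For (c), write $\lambda=e^a$ with $a=-jh\mp i\phi$. Up to conjugation by a diagonal unitary matrix, the Gram entries are
$$\frac{\cos\phi}{\cosh((a-\bar a')/2)}=\cos\phi\int_{\mathbb R}\frac{e^{i\xi(a-\bar a')}}{\cosh\pi\xi}\,d\xi .$$
The quadratic form, with coefficients $\alpha$ on $Z$ and $\alpha'$ on $\bar Z\setminus Z$, is therefore
$$\sin\delta\int_{\mathbb R}\big|p_\alpha(\xi)+e^{-2\phi\xi}p_{\alpha'}(\xi)\big|^2\nu(\xi)\,d\xi,\qquad\nu(\xi)=\frac{e^{2\phi\xi}}{\cosh\pi\xi}. \tag{6}$$
Here $p_\alpha(\xi)=\sum_j\alpha_je^{-ijh\xi}$ has period $\Omega$, and $|p_\alpha|^2$ integrates to $\Omega\|\alpha\|^2$ over a period.

Since $(\log\nu)'\ge-2\delta$, the maximum and minimum of the periodic function $\sum_{j\in\mathbb Z}\nu(\xi+j\Omega)$ have ratio at most $e^{2\delta\Omega}=e^\ell$. Taking $\alpha'=0$ shows that $\Gamma_Z$ has condition number at most $e^\ell$. Its diagonal entries equal one, so both bounds on $\Gamma_Z$ follow. They also hold for $\Gamma_{\bar Z}$, which gives the upper bound on $\Gamma_{Z\cup\bar Z}$.

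If $\phi=0$, then $\bar Z=Z$ and we are done. Otherwise $\phi\ge\delta$, and by symmetry we can assume $\|\alpha\|\ge\|\alpha'\|$. On $[\Omega,2\Omega]$ we have $\nu\ge e^{-2\ell}$ and $e^{-2\phi\xi}\le e^{-\ell}$. Thus (6) is at least
$$\Omega\sin\delta\;e^{-2\ell}(1-e^{-\ell})^2\|\alpha\|^2\gtrsim e^{-2\ell}(\|\alpha\|^2+\|\alpha'\|^2).\qquad∎$$

**Lemma 3.** *Let $T\ge16$, $\omega_0\in[1/(2T),1)$ and $0<\eta<1$. There is a family $\mathcal F$ of $O_\eta((\log\log T)^3)$ real step functions on $[\omega_0,1]$ with the following property. Every smooth $\varphi$ with $|\varphi|\le1$, $|\omega\varphi'(\omega)|\le2$ and total variation at most $2$ is uniformly within $5\eta$ of the span of $\mathcal F$.*

*Proof.* Divide the interval into $n\le1+\eta^{-1}\log(2T)$ cells of logarithmic length at most $\eta$. Let $\Delta_{jk}=\mathbf 1_{j\le k}$ for $j,k\le n$. Splitting $\{1,\dots,k\}$ into dyadic intervals expresses $\Delta_{jk}$ as the inner product of a vector indexed by $j$ and a vector indexed by $k$, both of squared norm at most $\log_2(2n)$.

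The Johnson–Lindenstrauss lemma preserves the inner products of $2n$ unit vectors to error $\eta'$ in dimension $O(\eta'^{-2}\log2n)$. With $\eta'=\eta/\log_2(2n)$, it yields a matrix $\hat\Delta$ of rank $O(\eta^{-2}\log^3 2n)$ that is entrywise within $\eta$ of $\Delta$. Let $\mathcal F$ be a basis of its column space, read as step functions.

Let $\varphi_j$ be a value of $\varphi$ on cell $j$, and set $\varphi_{n+1}=0$. Replacing $\varphi$ by these values costs $2\eta$. In the identity $\varphi_j=\sum_k\Delta_{jk}(\varphi_k-\varphi_{k+1})$, replacing $\Delta$ by $\hat\Delta$ costs another $3\eta$. ∎

**Examples used in the lower bounds.** All our examples consist of independent *modes*. A real pole $z$ gives a scalar autoregression with $\Phi=z$. A nonreal pole gives a two-dimensional one, in which $\Phi$ is $|z|$ times the rotation by $\arg z$. In both cases $C_0=\sigma^2I$ and $Q=\sigma^2\gamma_z^2I$. Assumption 1 then holds if $|\operatorname{Im}z|\le\beta\gamma_z^2$ for all poles. In an orthonormal eigenbasis $u_i\in\mathbb C^N$ of $\Phi$ adapted to the modes,
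$$\tilde C_0=\sum_i\sigma_i^2S_{z_i}\otimes u_iu_i^{\mathsf H}, \tag{7}$$
where $S_z$ is Hermitian Toeplitz with entries $z^{s-t}$ for $s\ge t$. Its symbol is a Poisson kernel, so its eigenvalues lie between $\frac{1-|z|}{1+|z|}$ and $\frac{1+|z|}{1-|z|}$.

### PROOF OF THEOREM 1

**Upper bound.** By the Cayley–Hamilton theorem, the blocks $\Phi^\tau C_0$ and their transposes span at most $2N$ dimensions. Hence $2N$ terms represent $\tilde C_0$ exactly. If $m>T$, the $2T-1\lesssim\Psi(m)$ terms of KVNN-S suffice.

Assume now that $m\le T$, and set $\theta_0=m/T$, $\omega_0=\tan(\theta_0/2)$ and $\eta=\varepsilon/12$. We first approximate the part $|\theta|\le\pi/2$ of (3).

*Middle frequencies.* Divide $\omega_0\le|\omega|\le1$ into $O(b\log(2T/m))$ intervals. On each of them, $\omega=t\omega_*$ for an endpoint $\omega_*$ and some $1\le t\le1+1/(2b)$. Take $E$ from (4) at $\omega_*$ and let $F=(1-t)E$, so that $\|F\|\le1/2$. For $k=\lceil\log_2(1/\eta)\rceil$, define
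$$\hat V=V(\omega_*)\sum_{j<k}F^j=V(\omega)(I-F^k).$$
Then $\hat g=\hat V\hat V^{\mathsf H}$ lies between $(1-3\eta)g$ and $(1+3\eta)g$. It is a polynomial in $t$ of degree at most $2k-2$. Substituting it in (3) gives $2k-1$ Kronecker terms per interval, hence $O(\Psi(m))$ in total. The error lies between $\pm3\eta\tilde C_0$.

*Low frequencies.* Let $W=\omega_0^2g(\omega_0)$. Applying (5) in both directions between $\omega$ and $\omega_0$ gives
$$f(\theta)\preceq\frac{72b^2W}{\theta^2}\quad(0<|\theta|\le\theta_0),\qquad f(\theta)\succeq\frac{W}{9b^2(\theta^2+\theta_0^2)}\quad(|\theta|<\pi). \tag{8}$$
The first bound uses $|\theta|/2\le|\omega|\le1$. The second uses $(\omega^2+\omega_0^2)/(1+\omega^2)\le\theta^2+\theta_0^2$.

On $|\theta|\le\theta_0$, replace $e(\theta)$ in (3) by its Taylor polynomial of degree $d-1$. Collecting powers of $\theta$ gives $2d-1$ Kronecker terms.

To bound the error, take $v=(v_0,\dots,v_{T-1})\in\mathbb C^{NT}$ with $v^{\mathsf H}\tilde C_0v=1$, and let $p(\theta)=\sum_tv_te^{-it\theta}$. Then $\int_{-\pi}^\pi p^{\mathsf H}fp=2\pi$, and the replacement turns $p$ into its Taylor polynomial $p_d$. By periodicity and (8),
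$$\mathcal I:=\int_{\mathbb R}\frac{\|W^{1/2}p(s)\|^2}{s^2+\theta_0^2}\,ds\lesssim b^2 .$$

The function $p(\zeta)$ is bounded and analytic in the lower half-plane, and $e^{iT\zeta}p(\zeta)$ is so in the upper one. Let $|\zeta|=2\theta_0$ and $y=|\operatorname{Im}\zeta|>0$. For real $s$, we have $|s-i\theta_0|\le|s-\zeta|+3\theta_0\le5\theta_0|s-\zeta|/y$. The Poisson formula and Jensen's inequality give
$$\|W^{1/2}p(\zeta)\|^2\le\frac{e^{4m}}\pi\int_{\mathbb R}\frac{y\,\|W^{1/2}p(s)\|^2}{|s-\zeta|^2}\,ds\lesssim\frac{e^{4m}\theta_0^2\,\mathcal I}{y}.$$
The mean of $\|W^{1/2}p\|$ on this circle is thus $\lesssim e^{2m}b\sqrt{\theta_0}$. Cauchy's remainder formula yields, for $|\theta|\le\theta_0$,
$$\|W^{1/2}(p-p_d)(\theta)\|\lesssim\Big(\frac{|\theta|}{2\theta_0}\Big)^de^{2m}b\sqrt{\theta_0}.$$
Together with the first bound in (8), this gives
$$\frac1{2\pi}\int_{-\theta_0}^{\theta_0}(p-p_d)^{\mathsf H}f\,(p-p_d)\,d\theta\lesssim b^4e^{4m}4^{-d}.$$
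Since $b\le2m$ and $1/\varepsilon\le e^m$, some $d\lesssim m$ makes the left side at most $\eta^2$. By the triangle inequality in the $f$-weighted norm, the quadratic form changes by at most $2\eta+\eta^2$. The error again lies between $\pm3\eta\tilde C_0$.

*Assembly.* The process $(-1)^tx_t$ also satisfies Assumption 1, and its spectral density is $f(\theta+\pi)$. The same construction therefore handles the other half of (3). The total error lies between $\pm\varepsilon\tilde C_0$, and this remains true after taking the entrywise real part.

None of the temporal factors depends on the process. Their real and imaginary parts, with the transposes, span a space $\mathcal V$ of dimension $O(\Psi(m))$. Expand the approximant in a basis of $\mathcal V$ made of symmetric and skew-symmetric matrices. Because the approximant is symmetric, each spatial factor has the symmetry type of its temporal factor.

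**Lower bound.** At least one term is always needed, so we can assume $T\ge T_0$ and $N\ge2$. Apply Lemma 2 with $\ell_0=\frac18\log(1/\varepsilon)$. Shrink $Z$ to $n=\min\{|Z|,\lfloor N/2\rfloor\}$ points, which preserves (a)–(c). Use these as poles of unit variance, and fill the other coordinates with unit white noise.

Let $\psi_w$ consist of the first $T$ entries of $k_w$, and let $u_z$ be the vector of the pole $z$ in (7). For $z,w\in Z$, define
$$H_{zw}=\gamma_z\gamma_w(\psi_w\otimes u_z)^{\mathsf H}\tilde C_0(\psi_w\otimes u_z)=\gamma_z\gamma_w\,\psi_w^{\mathsf H}S_z\psi_w\ge0 .$$
Define $\hat H$ in the same way from an $R$-term approximant that satisfies (1). Then $\operatorname{rank}\hat H\le R$ and $|\hat H_{zw}-H_{zw}|\le\varepsilon H_{zw}$. Since $H$ has nonnegative entries, $\|\hat H-H\|\le\varepsilon\|H\|$.

Summing along the diagonals of $S_z$ gives $H=\operatorname{Re}(X\Lambda Y^{\mathsf H})$. Here $\Lambda=\operatorname{diag}(1,2,2,\dots)$, the rows of $X$ are the sequences $k_z$, and
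$$Y_{w\tau}=k_w(\tau)\big(1-|w|^{2(T-\tau)}\big)\ \text{ for }\tau<T,\qquad Y_{w\tau}=0\ \text{ for }\tau\ge T.$$
The entry $(X-Y)_{w\tau}$ equals $w^T\overline{k_w(T-\tau)}$ for $\tau<T$, and $w^Tk_w(\tau-T)$ otherwise. By (b), $\|X-Y\|\le\sqrt2e^{-300\ell}\|X\|$.

Let $H_\infty=\operatorname{Re}(X\Lambda X^{\mathsf H})$. By (c), $e^{-\ell}I\preceq H_\infty\preceq2e^\ell I$ and $\|H-H_\infty\|\le3e^{-299\ell}$. Consequently,
$$e^\ell\|\hat H-H_\infty\|\le2\varepsilon e^{2\ell}+4e^{-298\ell}\le2\varepsilon^{3/4}+4e^{-49}<1 .$$
Thus $\hat H$ is invertible, and $R\ge n\gtrsim\min\{N,\Psi(m)\}$. ∎

### PROOF OF THEOREM 2

**Upper bound.** We keep the notation of the previous upper bound. If $m>T$, then $2T-1$ is bounded in terms of $\beta,\varepsilon$, so assume $m\le T$. The low frequencies cost $O(m)$ terms as before, and only the middle frequencies need a new treatment.

By (8), $f(\theta)\succeq g(\omega_0)/(72b^2)$ for $|\theta|\le1/T$. Testing (3) on vectors that are constant in time gives $\|g(\omega_0)\|\lesssim b^2\|\tilde C_0\|$. A uniform Hermitian error in $g$ on $|\omega|\le1$ changes (3) by at most twice that error, and $g(-\omega)=\overline{g(\omega)}$.

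It therefore suffices to approximate $g$ on $[\omega_0,1]$ within $\varepsilon'\|g(\omega_0)\|$, for a small $\varepsilon'$ that depends on $\beta,\varepsilon$. The number of Kronecker terms is at most a constant times the dimension spanned by the entries of the approximant, as functions of $\omega$. Let $s_j>0$ be the eigenvalues of $G$.

If $\beta=0$, then $J=0$ and
$$g(\omega)=U_0\operatorname{diag}\Big(\frac{1+\omega_0^2s_j^2}{1+\omega^2s_j^2}\Big)U_0^\top$$
for a matrix $U_0$ with $U_0U_0^\top=g(\omega_0)$. Lemma 3 applies to each diagonal entry, and gives dimension $O_\varepsilon((\log\log T)^3)$.

For general $\beta$, set
$$a=1+4\beta^2,\qquad D(\omega)=ia(\omega G+iaI)^{-1},\qquad J_1=\frac{J+i(1-a)I}{ia}.$$
Then $\|D(\omega)\|\le1$ and $\|J_1\|^2\le1-1/a$. We have $V=(ia)^{-1}UD(I+J_1D)^{-1}$. With $t=\omega_0/\omega$, we also have $D(\omega)=D(\omega_0)(tI+(1-t)D(\omega))$. Hence
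$$V(\omega)=V(\omega_0)\big(I+J_1D(\omega_0)\big)\big(tI+(1-t)D(\omega)\big)\sum_{j\ge0}\big(-J_1D(\omega)\big)^j.$$

Truncate the series after $k$ terms. Then replace the eigenvalues $ia/(\omega s_j+ia)$ of $D(\omega)$ by their approximations from Lemma 3, whose hypotheses they satisfy. Choosing first $k$ and then the accuracy in Lemma 3, both in terms of $\beta,\varepsilon$ only, gives a matrix $\hat V$ with $\|\hat V-V\|\le\frac13\varepsilon'\|V(\omega_0)\|$.

It follows that $\hat V\hat V^{\mathsf H}$ has the required accuracy. Its entries are polynomials of degree at most $2k+2$ in $t$ and the members of $\mathcal F$. They span at most $(|\mathcal F|+2)^{2k+2}$ dimensions.

**Lower bound.** Let $n$ be the largest integer with $4\cdot16^n\le T$. We can assume $n\ge2$, and we have $n\le N$. For $j=1,\dots,n$, take a scalar mode with variance $\lambda_j=16^{-j}$ and pole $\rho_j=(1-\lambda_j)/(1+\lambda_j)$. Fill the other coordinates with unit white noise. The process is reversible, and $\|\tilde C_0\|\le1$.

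For $k=1,\dots,n$, test mode $j$ on the normalized indicator of the first $t_k=4\cdot16^k$ instants. The resulting quadratic form is
$$H_{jk}=\lambda_j\sum_{\tau\in\mathbb Z}(1-|\tau|/t_k)_+\,\rho_j^{|\tau|}.$$
For $k<j$, we have $H_{jk}\le\lambda_jt_k\le1/4$. For $k\ge j$, the relations $\sum_\tau\rho_j^{|\tau|}=1/\lambda_j$ and $\sum_\tau|\tau|\rho_j^{|\tau|}\le1/(2\lambda_j^2)$ give $H_{jk}\ge7/8$.

An $R$-term approximant that satisfies (2) yields a matrix $\hat H$ of rank at most $R$, entrywise within $1/4$ of $H$. Thus $|\hat H_{jk}|\le5/4$, and $\hat H_{jk}-\hat H_{kj}\ge1/8$ for $k>j$. By Hilbert's inequality, the matrix with entries $1/(k-j)$ and zero diagonal has norm at most $\pi$. Writing $\|\cdot\|_*$ for the nuclear norm, we obtain
$$n\log n\lesssim\sum_{j\ne k}\frac{\hat H_{jk}}{k-j}\le\pi\|\hat H\|_*\le\pi\sqrt R\,\|\hat H\|_F\lesssim n\sqrt R.$$
Therefore $R\gtrsim\log^2n\gtrsim(\log\log T)^2$. ∎

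### PROOF OF THEOREM 3

**Upper bound.** Theorem 1 at accuracy $\varepsilon/\sqrt{NT}$ gives an approximant with the claimed number of terms and Frobenius error at most $\varepsilon\|\tilde C_0\|$. The truncated SVD with as many terms has no larger Frobenius error, so it satisfies (2).

**Lower bound.** We can assume that $N\ge3$ and that $T$ exceeds a large absolute constant.

The example in the proof of Theorem 1 has condition number at most $4T^2$. If $\varepsilon\le(2T)^{-4}$, then (2) implies relative accuracy $\sqrt\varepsilon$ for the example built at that accuracy. This gives $R_{\rm svd}\gtrsim\min\{N,\Psi((1+\beta)\log(1/\varepsilon))\}$. If $\varepsilon>(2T)^{-4}$, then $\log(1/\varepsilon)\lesssim\log(NT)$. Since $\Psi$ is subadditive, in both cases it remains to show that, at $\varepsilon=1/4$,
$$R_{\rm svd}\gtrsim\min\{N,\Psi((1+\beta)\log(NT))\}. \tag{9}$$

*The process.* Apply Lemma 2 with $\ell_0=\frac1{64}\log(NT)$, and shrink $Z$ to $n=\min\{|Z|,\lfloor(N-1)/2\rfloor,T\}$ points. This $n$ is at least a constant times the right side of (9). The process has three parts:

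1. Each pole $z\in Z$ is used $\mu=\lfloor(N-1)/(2n)\rfloor\gtrsim\max\{1,N/T\}$ times, with variance $\gamma_z^2/4$.
2. One slow scalar mode has variance $1/T$. Its pole is so close to one that its window covariance is within $0.01$ of $\mathbf 1\mathbf 1^\top/T$ in spectral norm.
3. The remaining coordinates are white noise with variance $(NT)^{-1/2}$.

By (7), $\|\tilde C_0\|\le1$.

*The first part spans almost banded matrices.* Let $\mathcal S$ be the complex span of the matrices $S_z$, $z\in Z\cup\bar Z$. An element $S=\sum_z\alpha_z\gamma_zS_z$ is Toeplitz. For $\tau\ge0$, its diagonals are $a_\tau=\sum_z\alpha_zk_z(\tau)$ and $a_{-\tau}=\sum_z\alpha_zk_{\bar z}(\tau)$, and we use these formulas for all $\tau$. By (c),
$$\sum_{\tau\in\mathbb Z}|a_\tau|^2\ge c_1e^{-2\ell}\|\alpha\|^2,\qquad\sum_{|\tau|>T/100}|a_\tau|^2\le4e^\ell\max_z|z|^{T/50}\,\|\alpha\|^2 .$$
Let $\chi=\min_zT(1-|z|)$. By (b), $\chi\ge300\ell$ and $\chi\gtrsim T^{5/8}$. The ratio of the second sum to the first is thus at most $4e^{-\chi/100}/c_1\le T^{-2}$.

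Let $S^\circ$ retain the diagonals of $S$ with $|\tau|\le T/100$. Since $\|S\|_F^2=\sum_{|\tau|<T}(T-|\tau|)|a_\tau|^2$, we get
$$\|S\|_F^2\gtrsim Te^{-2\ell}\|\alpha\|^2,\qquad\|S-S^\circ\|_F\le\frac2T\|S\|_F. \tag{10}$$

*The leading factors lie close to $\mathcal S$.* The matrices $u_iu_i^{\mathsf H}$ in (7) are orthonormal, so
$$\mathcal G:=\mathcal P(\tilde C_0)\mathcal P(\tilde C_0)^\top=\sum_i\sigma_i^4\operatorname{vec}(S_{z_i})\operatorname{vec}(S_{z_i})^{\mathsf H}=\mathcal G_1+\mathcal G_2 .$$
Here $\mathcal G_1$ collects the first part of the process and has range $\mathcal S$. The other two parts give $\|\mathcal G_2\|\le2$. By (10), $\mathcal G_1$ has rank at least $n$, and its nonzero eigenvalues are
$$\gtrsim\mu\min_z\gamma_z^2\;Te^{-2\ell}\gtrsim(N/T)^{1/16}\,T^{5/8}\,(NT)^{-1/32}=\sqrt T\,(NT)^{1/32}.$$
The $n$ largest eigenvalues of $\mathcal G\succeq\mathcal G_1$ obey the same bound.

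Let $A$ be a combination of the $n$ leading temporal factors, and identify matrices with their vectorizations. Then $A=\mathcal GA'$ with $\|A'\|_F\lesssim\|A\|_FT^{-1/2}(NT)^{-1/32}$. The matrix $S=\mathcal G_1A'\in\mathcal S$ satisfies
$$\|A-S\|_F\lesssim\|A\|_F\,T^{-1/2}(NT)^{-1/32}. \tag{11}$$

*The slow mode is missed.* Suppose that $R\le n$ leading temporal factors, with any spatial factors, satisfy (2). Restricting to the slow coordinate gives such a combination $A$ with $\|A-\mathbf 1\mathbf 1^\top/T\|\le0.26$. In particular, $\|A\|_F\le2\sqrt T$. For large $T$, (10) and (11) then give
$$\|S^\circ-\mathbf 1\mathbf 1^\top/T\|\le1/3.$$

The function $\varphi(\theta)=e(\theta)^{\mathsf H}S^\circ e(\theta)/T$ is a trigonometric polynomial of degree at most $T/100$, bounded by $4/3$. Since $e(0)=\mathbf 1$ and $e(2\pi/T)\perp\mathbf 1$, we have $|\varphi(0)-\varphi(2\pi/T)|\ge1/3$. Bernstein's inequality bounds the same difference by
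$$\frac{2\pi}T\cdot\frac T{100}\cdot\frac43<0.09 .$$
This contradiction proves $R_{\rm svd}>n$, and hence (9). ∎

### PROOF OF COROLLARY 1

Take the space $\mathcal V$ from Theorem 1 at accuracy $\varepsilon'=(\log T)^{-2}$. Its dimension is $R\lesssim(1+\beta)\log T\log\log T$. By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to the symmetric and skew-symmetric parts of $\mathcal V$ with the spectral norm. Extend the functionals by the Hahn–Banach theorem, and take their symmetric or skew-symmetric parts.

This gives matrices $A_r,\Theta_r$ of equal symmetry type with $\|A_r\|=1$, $\|\Theta_r\|_*\le1$ and $\operatorname{tr}(\Theta_r^\top A_s)=\mathbf 1_{r=s}$. For a block matrix $X=[X_{st}]$, set $\mathcal B_r(X)=\sum_{s,t}[\Theta_r]_{st}X_{st}$. If $X$ is symmetric, then $\mathcal B_r(X)$ has the symmetry type of $A_r$.

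By the SVD of $\Theta_r$, the map $\mathcal B_r$ is a combination, of total weight at most one, of maps $X\mapsto(y\otimes I)^\top X(y'\otimes I)$ with unit vectors $y,y'$. It is thus a contraction in spectral norm. The map $X\mapsto\sum_rA_r\otimes\mathcal B_r(X)$ has norm at most $R$ and fixes the approximant of Theorem 1. Its error on $\tilde C_0$ is at most $(R+1)\varepsilon'\|\tilde C_0\|$, which gives (2) for large $T$.

Each matrix $(y\otimes I)^\top(\tilde C_s-\tilde C_0)(y'\otimes I)$ is a block of the sample covariance error of a $2N$-dimensional vector whose covariance has norm at most $2\|\tilde C_0\|$. In dimension $d$, the expected norm of such an error is $\lesssim\kappa^2(\sqrt{d/M}+d/M)$ times the norm of the covariance [14, Theorem 4.7.1]. Hence
$$\mathbb E\|\hat B_r-B_r\|\lesssim\kappa^2\|\tilde C_0\|\sqrt{N/M}.$$
For factors of equal symmetry type, the proof of [1, Theorem 1] shows that
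$$\|h_r(A_r\otimes B_r)-h_r(A_r\otimes\hat B_r)\|\le P\sqrt N\,\|A_r\|\,\|B_r-\hat B_r\|.$$
Summing over $r$ and applying Markov's inequality completes the proof. ∎
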